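\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Direct Proof of the Descent Guarantee for Chain-of-Thought Reasoners Trained by Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning a language model on its own correct chains of thought is a stochastic expectation-maximization (EM) algorithm. The main theorem of \citet{yao} bounds the expected change in its loss by a negative gradient term plus a variance term, and its proof passes through the evidence lower bound. We give a direct proof with the same constants: bound the factor by which training multiplies the probability of each rationale, and add over rationales. No variational bound, entropy or tightness argument is needed. The resulting inequality also replaces their two separate proofs for convex and strongly convex losses. It yields both of those bounds, without convexity, up to explicit step-size thresholds. An example with two rationales shows that both are false beyond these thresholds.
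\end{abstract}

\section{Introduction}
We study a language model that reads a prompt $x$, writes a chain-of-thought (CoT) rationale $y$, and returns an answer $z$. The training data contain correct answers but no rationales. Rejection sampling fine-tuning \citep{dong,singh} supplies the missing rationales by repeating two operations:
\begin{enumerate}
\item \texttt{E-step}: Freeze the model, sample from it, and accept the rationales that lead to the correct answer.
\item \texttt{M-steps}: Take $k$ stochastic gradient steps on the accepted samples.
\end{enumerate}

\citet{yao} divide the sampling budget among prompts by \emph{gradient variance minimization} (GVM). Their Theorem~1 supports this choice: for smooth losses, the expected loss falls whenever the gradient variance is small relative to the squared gradients. Their Theorems~2 and~3 are variants for convex and strongly convex losses.\footnote{All references to their statements and proofs concern the arXiv version of May 2025.} Each proof tracks a surrogate loss, which changes at every E-step, and then transfers its decrease to the true loss through the evidence lower bound (ELBO).

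We track the probabilities of individual rationales instead. These add up to the probability of the correct answer, so the true loss is reached in one step. Our contributions are the following:
\begin{enumerate}
\item We prove their Theorem~1 in full from a single likelihood-ratio estimate, inequality~(\ref{eq:key}). Its two ingredients, Taylor's bound and Jensen's inequality, are classical. The simplification is that, applied in this order, they make the ELBO construction unnecessary.
\item We derive corrected forms of their Theorems~2 and~3 from the same bound by Cauchy--Schwarz, and show that the correction is necessary and gives the best possible variance coefficient.
\end{enumerate}

\subsection{Related Work}
\paragraph{Rejection sampling as EM.} The EM interpretation of this training loop appears in \citet{singh}. The closest work is \citet{yao}, which contains the only earlier proof of the theorem that we know. The survey of \citet{nenu} derives monotonicity from the ELBO, but does not bound the sampling error of fitting a finite accepted set. \citet{wang} also study several gradient steps per sampling round. They obtain global convergence rates, a stronger kind of conclusion, for softmax bandits with exact gradients. Here the model is general and the gradients are noisy.

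\paragraph{Monotonicity of EM.} Writing a likelihood ratio as a posterior average and applying Jensen's inequality is the argument of \citet{baum}; see \citet{dempster} for general EM and \citet[Lemma~B.1]{tran} for a recent use. We borrow this device and apply it to an explicit exponential lower bound. The variational approach followed by Yao et al.\ is that of \citet{neal}. Majorizing surrogates also underlie the analysis of incremental EM by \citet{karimi}.

\paragraph{Stochastic gradient descent.} The expectation calculation that ends our proof is the standard one for smooth nonconvex stochastic gradient descent (SGD) \citep{ghadimi}, and Yao et al.\ use it too. For convex losses they add a recursion for squared distances, following \citet{zhao}, which we do not need. Last-iterate bounds for smooth convex SGD relative to a minimizer are a different problem, treated by \citet{garrigos}.

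\section{Problem Formulation and Sampling Model}\label{sec:setup}
Let $d_0$ be a distribution of prompts $x$ with their correct answers $z$. It may be the empirical distribution of a training set. Rationales range over a countable set, and the loss at $\theta\in\mathbb{R}^p$ is
\[
\cL(\theta)=-\E_{(x,z)\sim d_0}\ln\PP(z|x,\theta),\qquad \PP(z|x,\theta)=\sum_y\PP(y,z|x,\theta).
\]
Rationales whose term vanishes for all $\theta$ are omitted. For the others, write $\ell_y(\theta)=-\ln\PP(y,z|x,\theta)$, suppressing $(x,z)$. A function is \emph{$1/\gamma$-smooth} if its gradient is $1/\gamma$-Lipschitz.

\paragraph{The iteration.} Round $t\in\{1,\dots,T\}$ consists of the steps $s\in I_t=\{kt-k,\dots,kt-1\}$. Its accepted rationales follow the posterior
\[
Q^t(y)=\frac{\PP(y,z|x,\theta_{kt-k})}{\PP(z|x,\theta_{kt-k})}.
\]
Step $s$ is $\theta_{s+1}=\theta_s-\eta g_s$, where $g_s$ is a minibatch estimate of
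\[
h_s=\E_{(x,z)\sim d_0}\E_{y\sim Q^t}\nabla\ell_y(\theta_s).
\]
Yao et al.\ write this vector as $\nabla\cL_t(\theta_s)$, where $\cL_t=\E_{d_0}\E_{Q^t}\ell_y$ is their surrogate loss.

\paragraph{Unbiased gradients.} Let $\cF_s$ be the history that produced $\theta_0,\dots,\theta_s$. The estimate is unbiased, and $V(g_s)$ denotes its variance:
\begin{equation}\label{eq:mom}
\E[g_s\mid\cF_s]=h_s,\qquad \E[\|g_s\|^2\mid\cF_s]=\|h_s\|^2+V(g_s).
\end{equation}
This holds if each step draws fresh prompts (or uses the whole training set) and averages a nonempty batch of fresh samples from $Q^t$ for each. The batch sizes may depend on the prompt, the step and the history, as in GVM. Yao et al.\ use unbiasedness in the first inequality of their proof, and Proposition~\ref{prop:ex}(b) shows that their theorem is false without it. Reading $V$ as the unconditional variance only enlarges the upper bounds below.

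\subsection{Notation}
Put $D=\E\cL(\theta_{kT})-\E\cL(\theta_0)$. This is the left side of all three theorems of Yao et al., once their two copies of $\cL(\theta^*)$ cancel. The right sides involve
\[
\Delta_1=\sum_{s=0}^{kT-1}\E\|h_s\|^2,\qquad
\Delta_2=\sum_{t=1}^T\E\Big\|\sum_{s\in I_t}h_s\Big\|^2,\qquad
\Omega=\sum_{s=0}^{kT-1}\E V(g_s).
\]
So that the statements are meaningful, the expectations defining $h_s$, $\E\cL(\theta_0)$, $\Delta_1$ and $\Omega$ are understood to converge absolutely.

\section{Loss Decrease by Summing over Rationales}
\subsection{Theoretical Result}
The second assertion below is Theorem~1 of \citet{yao}.

\begin{theorem}[Descent under smoothness]\label{thm:main}
Let every $\ell_y$ be $1/\gamma$-smooth. For every $\eta>0$,
\begin{equation}\label{eq:main}
D\le-\Big(\eta-\frac{\eta^2}{2\gamma}\Big)\Delta_1+\frac{\eta^2}{2\gamma}\Omega .
\end{equation}
In particular, $D\le-\frac{\eta}{2}\Delta_1+\frac{\eta^2}{2\gamma}\Omega$ whenever $0<\eta\le\gamma$.
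\end{theorem}

\begin{proof}
Fix a run of the algorithm, a round $t$ and a pair $(x,z)$, and put
\[
U_y=\sum_{s\in I_t}\Big(\eta\langle\nabla\ell_y(\theta_s),g_s\rangle-\frac{\eta^2}{2\gamma}\|g_s\|^2\Big).
\]
By Taylor's bound (Lemma~\ref{lem:taylor}), the $s$-th summand is at most $\ell_y(\theta_s)-\ell_y(\theta_{s+1})$. So the round multiplies $\PP(y,z|x,\cdot)$ by at least $e^{U_y}$. Adding over $y$ and using the convexity of $\exp$,
\begin{equation}\label{eq:key}
\frac{\PP(z|x,\theta_{kt})}{\PP(z|x,\theta_{kt-k})}\ \ge\ \sum_yQ^t(y)\,e^{U_y}\ \ge\ \exp\Big(\sum_yQ^t(y)\,U_y\Big).
\end{equation}
Take logarithms and average over $(x,z)$, which turns $\nabla\ell_y(\theta_s)$ into $h_s$. Then average over the run. By (\ref{eq:mom}),
\[
\E\big[\cL(\theta_{kt-k})-\cL(\theta_{kt})\big]\ \ge\ \sum_{s\in I_t}\E\Big[\eta\|h_s\|^2-\frac{\eta^2}{2\gamma}\big(\|h_s\|^2+V(g_s)\big)\Big].
\]
Since $\cL\ge0$, each $\E\cL(\theta_{kt})$ is finite by induction, and the sum over $t$ is (\ref{eq:main}).
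\end{proof}

\paragraph{What the Proof Removes.} The earlier argument needs four facts: a variational upper bound containing an entropy, its equality case at the posterior, a descent inequality for $\cL_t$, and a comparison of $\cL_t$ with $\cL$ at both ends of a round. Inequality~(\ref{eq:key}) takes the place of all four, and $\cL_t$ is never evaluated. With only one rationale, our proof is the usual SGD argument. The latent variable and the changing posterior thus cost just one more step, the second inequality in (\ref{eq:key}).

The direct route also avoids two slips in the printed comparison of $\cL_t$ with $\cL$. That comparison equates the two at the start of a round, although they differ by the posterior entropy. It also asserts that $\E\cL_t$ does not increase over the round, which can fail under noise. For their Theorem~1, both slips are repairable.

\subsection{Consequence for Convex Losses}
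Theorem~2 of Yao et al.\ assumes in addition that each $\ell_y$ is convex. Its gradient terms already follow from (\ref{eq:main}).

\begin{theorem}[The convex bound, without convexity]\label{thm:conv}
Let every $\ell_y$ be $1/\gamma$-smooth, and let $0<\eta\le\gamma/2$. Then
\[
D\le-\frac{\eta}{2k}\Delta_2-\frac{\eta}{4k}\Delta_1+\frac{\eta^2}{2\gamma}\Omega .
\]
\end{theorem}

Their statement has $\eta/(4k)$ as the coefficient of $\Omega$. Theorem~\ref{thm:conv} implies it when $\eta\le\gamma/(2k)$, and the next section refutes it in the rest of its range. The strongly convex variant and the remaining proofs are in Appendix~\ref{app:proofs}.

\section{Examples and Limits}\label{sec:ex}
This section shows that the variance coefficient and the unbiasedness condition are both needed. It plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Setup}
Take one prompt, $T=1$, a scalar parameter with $\theta_0=0$, and $\gamma=1$. Other values of $\gamma$ follow on replacing $\theta$ by $\theta/\sqrt\gamma$ in the model. The rationale $y$ is uniform on $\{-1,1\}$. For a small $\sigma>0$, the correct answer has probability
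\[
\PP(z|y,\theta)=\tfrac12e^{-\phi(\theta-\sigma y)},\qquad\text{where}\quad
\phi(u)=2\ln\cosh(u/\sqrt2)\quad\text{or}\quad\phi(u)=u^2/2 .
\]
In the first model, the answer is the number of heads in two tosses of a coin with log-odds $\sqrt2(\theta-\sigma y)$, and the correct answer is $1$. The losses of all three answers are convex and $1$-smooth. In the second model, the remaining probability goes to one wrong answer, and each $\ell_y$ is $1$-smooth and $H$-strongly convex for every $0<H\le1$.

\subsection{Results}
\begin{proposition}\label{prop:ex}
In both models the following hold.
\begin{enumerate}
\item[(a)] Let $k\ge1$, $0<\eta\le\gamma$ and $c<\eta^2/(2\gamma)$. For suitable $\sigma$ and batch sizes, fresh samples give $D>c\,\Omega$.
\item[(b)] Let $k=2$ and $\eta=\gamma/2$. If one accepted sample is used for both steps and $\sigma$ is small, then $D>\frac{\eta^2}{2\gamma}\Omega$.
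\end{enumerate}
\end{proposition}

The gradient terms in all the bounds are nonpositive. Hence (a) shows that the coefficient $\eta^2/(2\gamma)$ cannot be lowered, even under strong convexity. In particular, Theorem~2 of Yao et al.\ fails for every $\eta\in(\gamma/(2k),\gamma/2]$. The faulty step in its proof bounds the expected surrogate loss at the last iterate of a round by its average over the round. Part (a) uses batch sizes that vary between steps, as their setting permits. For $k=2$ and $\eta=\gamma/2$, the proof also gives a counterexample with equal batch sizes.

\section{Conclusion and Discussion}
The descent guarantee behind GVM follows from Taylor's bound for each rationale and one application of Jensen's inequality. The same estimate gives the convex and strongly convex variants at exactly the step sizes for which they are true in general.

Like the original theorem, ours concerns unbiased gradient steps. It does not cover the clipped updates used in practice, and Proposition~\ref{prop:ex}(b) shows that a version allowing sample reuse would need a larger error term.

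\appendix
\section{Further Results and Deferred Proofs}\label{app:proofs}
The strongly convex variant uses the partial sums
\[
\Delta_3=\sum_{t=1}^T\sum_{r=1}^k\E\Big\|\sum_{j=0}^{r-1}h_{kt-k+j}\Big\|^2 .
\]

\begin{theorem}[The strongly convex bound, without convexity]\label{thm:strong}
Let every $\ell_y$ be $1/\gamma$-smooth, let $H>0$, and let $0<\eta\le\min\{\gamma/2,1/(4kH)\}$. Then
\[
D\le-\frac{H\eta^2}{2k}\Delta_3-\frac{\eta}{4k}\Delta_1+\frac{\eta^2}{2\gamma}\Omega .
\]
\end{theorem}

Theorem~3 of Yao et al.\ asserts this for $H$-strongly convex losses, with $\eta/(8k)$ as the coefficient of $\Omega$. Their assertion follows when $\eta\le\gamma/(4k)$. For the larger step sizes in its range, it is refuted by Proposition~\ref{prop:ex}(a) in the second model.

\begin{proof}[Proof of Theorems~\ref{thm:conv} and~\ref{thm:strong}]
For $\eta\le\gamma/2$, inequality (\ref{eq:main}) gives $D\le-\frac{3\eta}{4}\Delta_1+\frac{\eta^2}{2\gamma}\Omega$. By Cauchy--Schwarz, $\Delta_2\le k\Delta_1$ and $\Delta_3\le k^2\Delta_1$. Hence $\frac{\eta}{2k}\Delta_2\le\frac\eta2\Delta_1$, and $\frac{H\eta^2}{2k}\Delta_3\le\frac\eta8\Delta_1$ when $\eta\le1/(4kH)$. In either case, adding $\frac{\eta}{4k}\Delta_1$ gives at most $\frac{3\eta}{4}\Delta_1$.
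\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Both choices of $\phi$ are even, so $Q^1$ is uniform. Both satisfy $|\phi'(u)|\le|u|$, $\phi(u)=u^2/2+O(u^4)$ and $\phi'(u)=u+O(|u|^3)$. Fix $k$, $\eta$ and the batch sizes $b_0,\dots,b_{k-1}$, and let $\sigma\to0$. All errors below are uniform over the finitely many sampling outcomes.

Let $\bar y_s$ be the mean of the $s$-th batch. The gradient $g_s$ is the batch mean of $\phi'(\theta_s-\sigma y)$. By induction $\theta_s=O(\sigma)$, and so
\begin{equation}\label{eq:lin}
g_s=\theta_s-\sigma\bar y_s+O(\sigma^3),\qquad
\theta_k=\sigma\eta\sum_{s=0}^{k-1}(1-\eta)^{k-1-s}\,\bar y_s+O(\sigma^3).
\end{equation}
For $\theta=O(\sigma)$,
\[
\cL(\theta)=\ln2-\ln\E_y e^{-\phi(\theta-\sigma y)}=\ln2+\tfrac12(\theta^2+\sigma^2)+O(\sigma^4).
\]
Therefore $D=\frac12\E\theta_k^2+O(\sigma^4)$.

(a) With fresh samples, the $\bar y_s$ are independent, with mean $0$ and variance $1/b_s$. Thus $\Omega=\sigma^2\sum_s1/b_s+O(\sigma^4)$, and (\ref{eq:lin}) gives
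\[
\lim_{\sigma\to0}\frac{D}{\Omega}=\frac{\eta^2}{2}\cdot\frac{\sum_s(1-\eta)^{2(k-1-s)}/b_s}{\sum_s1/b_s}.
\]
Choose $b_{k-1}=1$ and all other batch sizes equal to $b$. The limit is then at least $\frac{\eta^2}{2}\big(1+\frac{k-1}{b}\big)^{-1}$, which exceeds $c$ for large $b$. This proves (a). With equal batch sizes, $k=2$ and $\eta=1/2$, the limit is $5/64$, which still exceeds $\eta/(4k)=4/64$.

(b) Here $\eta=1/2$ and $\bar y_0=\bar y_1=y$. Up to $O(\sigma^3)$, we get $g_0=-\sigma y$, $g_1=-\sigma y/2$ and $\theta_2=3\sigma y/4$. So $D=\frac{9}{32}\sigma^2+O(\sigma^4)$. The expected variance of $g_s$, conditional or not, is at most $\E g_s^2$. Hence
\[
\frac{\eta^2}{2}\Omega\le\frac18\big(\E g_0^2+\E g_1^2\big)=\frac5{32}\sigma^2+O(\sigma^4),
\]
which is less than $D$ for small $\sigma$.
\end{proof}

\section{Technical Lemma}
We include the textbook estimate used in Theorem~\ref{thm:main}.

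\begin{lemma}[Taylor's bound]\label{lem:taylor}
If $f$ is $1/\gamma$-smooth, then $|f(\theta+v)-f(\theta)-\langle\nabla f(\theta),v\rangle|\le\|v\|^2/(2\gamma)$ for all $\theta$ and $v$.
\end{lemma}
\begin{proof}
The expression inside the absolute value equals $\int_0^1\langle\nabla f(\theta+uv)-\nabla f(\theta),v\rangle\,du$. The integrand has absolute value at most $u\|v\|^2/\gamma$.
\end{proof}

Averaging this bound for $f=\ell_y$ also confirms that $h_s=\nabla\cL_t(\theta_s)$ whenever $\cL_t$ is finite, so our $\Delta_1$, $\Delta_2$ and $\Delta_3$ are those of Yao et al.

\end{document}
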